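# Minimax Regret for Contextual Bandits with Partial Cross-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual bandits with cross-learning, a learner who plays action $i$ in context $c$ also sees the reward of $i$ at every out-neighbor of $c$ in a directed graph $G_i$. Existing regret bounds for general graphs scale with the average clique covering number or the average maximum acyclic subgraph number $\bar\lambda$. We show that with i.i.d. contexts the right parameter is the average independence number $\bar\iota$, which can equal $1$ when the other two equal the number of contexts. We also determine the logarithmic factors. With $K$ actions, $T$ rounds and stochastic rewards, the worst-case regret is $\Theta(\sqrt{\bar\iota KT\log K})$ for i.i.d. contexts and $\Theta(\sqrt{\bar\lambda KT\log K})$ for adversarial contexts. With adversarial rewards and a known context distribution, it is $\Theta(\sqrt{\bar\iota KT}\log K)$. For an unknown distribution, a simple algorithm without importance weights has regret $O(\sqrt{\min\{\bar\lambda,\bar\iota\log T\}KT\log K})$.

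**Keywords:** contextual bandits, cross-learning, feedback graphs, minimax regret

## 1. Introduction

A contextual bandit learner sees one of $C$ contexts in each of $T$ rounds, picks one of $K$ actions, and competes with the best map from contexts to actions. Without further structure, its regret is of order $\sqrt{CKT}$. Balseiro, Golrezaei, Mahdian, Mirrokni and Schneider (2018) observed that one outcome often determines what the same action would have earned in other contexts. They encoded this information in a *cross-learning (CL) graph* $G_i$ for each action $i$.

Their main theorem gives regret $O(\sqrt{\bar\kappa KT\log T})$ for stochastic rewards, where $\bar\kappa$ is the average clique covering number of the $G_i$. For adversarial rewards and i.i.d. contexts, they obtain $O(\sqrt{\bar\lambda KT\log K})$ when the context distribution is known, and a $T^{2/3}$ rate when it is not. This paper improves all three results.

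### 1.1. Pricing with Limited Stock

Suppose that a seller receives a random stock of $c\le C$ perishable units each day, posts one of $K$ prices, and observes the number of units sold. The seller can then compute the revenue that this price would have produced with any smaller stock. The revenue with a larger stock may remain hidden.

The resulting CL graph is a *chain*: the contexts are totally ordered, and each reveals all those on one side of it. A chain has $\bar\kappa=\bar\lambda=C$, so the bounds above give no improvement over $\sqrt{CKT}$. Its independence number is $1$, and our bounds for it do not involve $C$.

### 1.2. Main Contributions

- **Stochastic rewards.** The algorithm ELIM.CL has regret $O(\sqrt{\bar\iota KT\log K})$ for stochastic contexts with unknown distribution, and $O(\sqrt{\bar\lambda KT\log K})$ for adversarial contexts (Theorem 1).
- **Adversarial rewards, known context distribution.** The minimax regret is at most $8\sqrt{\bar\iota KT}\log K$ (Theorem 2). This bound is nonconstructive.
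- **Adversarial rewards, unknown context distribution.** The algorithm HOLD.CL has regret $O(\sqrt{\min\{\bar\lambda,\bar\iota\log T\}KT\log K})$ for arbitrary action-dependent graphs (Theorem 3).
- **Lower bounds.** A factor $\sqrt{\log K}$ is necessary even for complete graphs and stochastic rewards (Theorem 4). On chains, adversarial rewards force a second such factor (Theorem 5).

| Rewards | Contexts | Earlier upper bound | New upper bound | New lower bound |
|---|---|---|---|---|
| Stoc. | Stoc. | $\tilde O(\sqrt{\bar\lambda KT})$ | $\sqrt{\bar\iota KT\log K}$ | matching |
| Stoc. | Adv. | $\tilde O(\sqrt{\bar\lambda KT})$ | $\sqrt{\bar\lambda KT\log K}$ | matching |
| Adv. | Stoc., known | $O(\sqrt{\bar\lambda KT\log K})$ | $\sqrt{\bar\iota KT}\log K$ | matching |
| Adv. | Stoc., unknown; undirected graphs | $\tilde O(\bar\lambda K^{1/3}T^{2/3})$ † | $\sqrt{\bar\iota KT\log K}$ | matching |
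| Adv. | Stoc., unknown; directed graphs | $\tilde O(\bar\lambda K^{1/3}T^{2/3})$ † | $\sqrt{\bar\iota KT\log K\log T}$ | $\sqrt{\bar\iota KT}\log K$ |

*Table 1.* The new bounds omit only absolute constants. Lower bounds are worst-case over graphs with a given integer value of the invariant, with $C$ unrestricted. † This bound requires all $G_i$ to be equal. In that case $\tilde O(\sqrt{\bar\kappa KT})$ is also available; see Section 1.3.

One gap remains. The last row is tight when $T/\bar\iota$ is polynomial in $K$, but we do not know whether its factor $\log T$ is needed for longer horizons.

### 1.3. Related Work

For stochastic rewards, Dann et al. (2020) replaced $\bar\kappa$ by $\bar\lambda$, up to logarithmic factors, and allowed any graph on context–action pairs. Wen, Han and Zhou (2024) further studied the role of acyclic subgraphs under adversarial contexts.

For adversarial rewards and an unknown distribution, the closest work is that of Schneider and Zimmert (2023). They obtain $\tilde O(\sqrt{KT})$ under complete cross-learning, with extra logarithms in $T$, using epochs and rejection sampling. If all actions share one graph, running their algorithm on each clique of a cover gives $\tilde O(\sqrt{\bar\kappa KT})$. Huang and Huang (2025) extend the method to a feedback graph on the actions. They still assume complete cross-learning between contexts, and their bound is logarithmic in $C$. They allow actions without self-loops, which we do not.

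Without contexts, the independence number is known to govern graph feedback (Mannor and Shamir 2011, Alon et al. 2015, 2017). Eldowa et al. (2023) sharpen the logarithm for undirected graphs. Zimmert and Lattimore (2019) prove $O(\sqrt{\iota T\log^3K})$ for directed graphs.

We borrow several techniques. ELIM.CL combines action elimination (Even-Dar et al. 2006) with confidence widths in the style of MOSS (Audibert and Bubeck 2009). The count in Lemma 3(ii) is a pigeonhole argument of the kind used by Lykouris et al. (2020) and Dann et al. (2020). Theorem 2 uses minimax duality as in Bubeck et al. (2015). It also uses the analysis of Thompson sampling by Russo and Van Roy (2016), which Liu et al. (2018) and Bubeck and Sellke (2019) applied to graphs.

HOLD.CL carries the last observed loss forward. This idea is from the Counting Asleep Times estimator of Neu and Valko (2014), a relative of geometric resampling (Neu and Bartók 2013). There it corrects for availability probabilities that are constant in time. We show that, with a discount, it also handles observation probabilities that depend on the learner's own play. The discount acts like the implicit exploration of Kocák et al. (2014).

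## 2. Model and Preliminaries

### 2.1. Contextual Bandits with Cross-Learning

Let $K\ge2$ and $V=[C]\times[K]$. Logarithms are natural unless a base is shown. In round $t$ the learner sees a context $c_t$, chooses an arm $I_t$, and earns $r_t(v_t)\in[0,1]$, where $v_t=(c_t,I_t)$. It then observes $r_t(v)$ for all $v$ with $v_t\to v$ in a fixed directed graph $\mathbf G$ on $V$ that contains all self-loops.

Cross-learning is the case in which $(c,i)\to(c',j)$ exactly when $i=j$ and $c\to c'$ in $G_i$. Our upper bounds hold for every $\mathbf G$. Our lower bounds use cross-learning with all $G_i$ equal.

*Stochastic contexts* are i.i.d. from a distribution $\mathcal D$; we discard contexts of probability zero. *Stochastic rewards* are i.i.d. tables $r_t$ with mean $\mu$, independent of the contexts. Entries of one table may be correlated. *Adversarial* rewards or contexts are arbitrary sequences fixed before play. As in Balseiro et al., the regret is
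$$\mathrm{Reg}=\max_{\pi:[C]\to[K]}\mathbb E\sum_{t=1}^T\big[r_t(c_t,\pi(c_t))-r_t(v_t)\big].$$
We omit the setting in which both rewards and contexts are adversarial, where they proved a lower bound of $\Omega(\sqrt{CKT})$.

Let $\mathcal F_{t-1}$ be the history before round $t$, and write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$. Let $p_t(c,i)$ be the probability that the learner would play $i$ in context $c$. For stochastic contexts, the probabilities of playing and of observing $v=(c,i)$ are
$$x_t(v)=\mathcal D(c)\,p_t(v),\qquad q_t(v)=\sum_{u\to v}x_t(u).$$

### 2.2. Graph Invariants

A vertex set is *independent* if no edge joins two distinct members. It is *acyclic* if it can be ordered so that no edge goes from a later member to an earlier one. Let $\iota$ and $\lambda$ be the largest sizes of such sets in $\mathbf G$. Then $\iota\le\lambda$, with equality for undirected graphs. Under cross-learning,
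$$\iota=\bar\iota K,\qquad\lambda=\bar\lambda K,\qquad \bar\iota\le\bar\lambda\le\bar\kappa,$$
where a bar denotes the average over $G_1,\dots,G_K$.

**Lemma 1 (Weighted Graph Inequalities).** *Let $x:V\to[0,\infty)$, let $q(v)=\sum_{u\to v}x(u)$, and write $x(S)=\sum_{v\in S}x(v)$. With sums taken over the support of $x$:*

*(a) $\sum_v x(v)/q(v)\le\lambda$.*

*(b) $\sum_v x(v)q(v)\ge x(V)^2/(2\iota)$.*

*(c) $x(\{v:q(v)\le s\})\le2\iota s$ for all $s>0$.*

*(d) If $x(V)=1$ and $f\ge0$ is nonincreasing, then $\sum_vx(v)f(q(v))\le2\iota\int_0^{1/(2\iota)}f(s)\,ds$.*

Part (a) is from Alon et al. (2017), and (b) is a directed form of the inequality of Motzkin and Straus (1965). Appendix A.1 proves all four parts.

## 3. Algorithms for Partial Cross-Learning

### 3.1. ELIM.CL Algorithm for Stochastic Rewards

ELIM.CL keeps a set of plausible arms for each context, and favors those it has observed least often. Let $\tau_t(v)$ be the number of observations of $v$ before round $t$. Let $\bar r_t(v)$ be their mean, or $0$ if there are none.

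> **ELIM.CL Algorithm** (parameter $N>0$)
>
> - Define $\omega(n)=\sqrt{(\log K+\log(e+N/n))/n}$, with $\omega(0)=\infty$ and $\omega(\infty)=0$.
> - Write $U_t=\bar r_t+\omega(\tau_t)$ and $L_t=\bar r_t-\omega(\tau_t)$. Set $A_0(c)=[K]$ for all $c$.
> - For $t=1$ to $T$:
>   - For each $c$, set $\theta_t(c)=\max_{s\le t,\ j\in[K]}L_s(c,j)$ and $A_t(c)=\{i\in A_{t-1}(c):U_t(c,i)\ge\theta_t(c)\}$.
>   - If $A_t(c_t)\ne\emptyset$, play $i\in A_t(c_t)$ with probability proportional to $2^{-\tau_t(c_t,i)}$.
>   - Otherwise, play an arm $j$ that attains the maximum defining $\theta_t(c_t)$.

**Theorem 1 (Regret of ELIM.CL).** *Suppose that rewards are stochastic.*

*(i) With stochastic contexts and $N=T/\iota$, ELIM.CL has regret $O(\sqrt{\iota T\log K})$.*

*(ii) With adversarial contexts and $N=T/\lambda$, it has regret $O(\sqrt{\lambda T\log K})$.*

*Proof of Theorem 1.* The regret in round $t$ is controlled by two quantities:
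$$\xi_t(c)=\max_{s\le t,\ i\in[K]}\Big(|\bar r_s(c,i)-\mu(c,i)|-\omega(\tau_s(c,i))\Big)_+,\qquad n_t=\min_{i\in A_t(c_t)}\tau_t(c_t,i).$$
Here $n_t=\infty$ if the set is empty. Write $c=c_t$, $\xi=\xi_t(c)$ and $\mu^\star=\max_i\mu(c,i)$. For $s\le t$, every arm in context $c$ satisfies $U_s\ge\mu-\xi$ and $L_s\le\mu+\xi$. Every arm in $A_t(c)$ also satisfies $U_t-L_t\le2\omega(n_t)$.

Fix a best arm. If it lies in $A_t(c)$, then $\theta_t(c)\ge\mu^\star-\xi-2\omega(n_t)$. If it was removed in some round $s\le t$, then $\theta_t(c)\ge\theta_s(c)>\mu^\star-\xi$. In either branch of the algorithm, $\mu(v_t)\ge\theta_t(c)-\xi-2\omega(n_t)$. Hence
$$\mu^\star-\mu(v_t)\le4\omega(n_t)+2\xi_t(c_t).\tag{1}$$
The next two lemmas handle the two terms.

**Lemma 2 (Bounding the Confidence Error).** *For all $c$ and $t$, $\mathbb E\,\xi_t(c)\le13/\sqrt N$.*

*Proof of Lemma 2.* Whether a pair is observed in round $s$ is decided independently of $r_s$. Its successive observations may therefore be viewed as an initial segment of an i.i.d. sequence. Let $S_n$ be the centered partial sums of that sequence.

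Let $m$ be a power of two. Since $n\omega(n)$ is increasing, Hoeffding's maximal inequality gives, for $u>0$,
$$\Pr\big[\exists n\in[m,2m):|S_n|>n(\omega(n)+u)\big]\le2e^{-m(\omega(m)+u)^2}\le\frac{2e^{-mu^2}}{K(e+N/m)}.$$
Summing over arms and over $m$, and integrating over $u$, we obtain
$$\mathbb E\,\xi_t(c)\le\sum_m\frac{\sqrt{\pi/m}}{e+N/m}\le\sqrt{\frac\pi N}\sum_m\min\Big\{\sqrt{\tfrac Nm},\sqrt{\tfrac mN}\Big\}\le\sqrt{\frac\pi N}\cdot\frac2{1-2^{-1/2}}\le\frac{13}{\sqrt N}.\qquad\square$$

The first part of the following lemma is the step that brings in the independence number.

**Lemma 3 (Bounding the Observation Counts).** *Let $k=\log_2K$, and let $m\ge k$ be real.*

*(i) With stochastic contexts, $\Pr[n_t\le m]\le16\iota m/t$.*

*(ii) With adversarial contexts, $\sum_t\Pr[n_t\le m]\le8\lambda m$.*

*Proof of Lemma 3.* (i) Define
$$W_t(c)=\sum_{i\in A_t(c)}2^{-\tau_t(c,i)},\qquad\psi_t(c)=\Big(\frac{W_t(c)}K\Big)^{1/m}\le1,\qquad\Psi_t=\sum_c\mathcal D(c)\psi_t(c).$$
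Let $O_t(v)$ indicate that $v$ is observed in round $t$. An observation halves a weight, and active sets only shrink. Therefore
$$W_{t+1}(c)\le W_t(c)\Big(1-\tfrac12\sum_ip_t(c,i)O_t(c,i)\Big).$$
Put $y(c,i)=\psi_t(c)x_t(c,i)$, so that $y\le x_t$ and $y(V)=\Psi_t$. Using $(1-z)^{1/m}\le1-z/m$, and then Lemma 1(b) for $y$, we get
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\frac1{2m}\sum_vy(v)q_t(v)\le\Psi_t-\frac{\Psi_t^2}{4\iota m}.$$
By Jensen's inequality, $e_t=\mathbb E\Psi_t$ satisfies $e_{t+1}\le e_t-e_t^2/(4\iota m)$. So $1/e_t$ starts at $1$ and, while finite, grows by at least $1/(4\iota m)$ per round. Thus $e_t\le4\iota m/t$.

If $n_t\le m$, then $\psi_t(c_t)\ge(2^{-m}/K)^{1/m}\ge1/4$. Since $\mathbb E\psi_t(c_t)=e_t$, Markov's inequality proves (i).

(ii) If $n_t\le m$, the active arms with more than $m+k+1$ observations have total weight at most $2^{-m-1}\le W_t(c_t)/2$. So, with conditional probability at least $1/2$, we have $\tau_t(v_t)\le m+k+1\le 3m$.

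Color the rounds with $\tau_t(v_t)\le3m$ in time order. Give round $t$ a color different from that of every earlier colored round $s$ with $v_s\to v_t$. There are at most $3m$ such rounds, so at most $4m$ colors are used. The pairs played in one color class are distinct, because of the self-loops, and form an acyclic set in reverse time order. Hence at most $4\lambda m$ rounds are colored, which proves (ii). $\square$

We now finish the proof of the theorem. Let $t$ be uniform on $[T]$ and put $n'=\max\{n_t,k\}$. Since $4\omega(k)\ge1$, inequality (1) also holds with $n'$ in place of $n_t$. Lemma 3, together with $\min\{1,z\}\le z^{3/4}$ and $\sum_{t\le T}t^{-3/4}\le4T^{1/4}$, gives in both settings
$$\Pr[n'\le m]\le32\,(m/N)^{3/4}\qquad\text{for all }m>0.$$
The function $\omega$ is decreasing, and $\log(e+z)\le3z^{1/4}$ for $z\ge1$. It follows that
$$\omega(n)\le3\sqrt{(\log K)/N}\,\max\{1,N/n\}^{5/8}.$$
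Moreover,
$$\mathbb E\max\{1,N/n'\}^{5/8}\le1+\int_1^\infty32u^{-6/5}\,du=161.$$
In each round the context is deterministic or independent of $\xi_t(\cdot)$, so Lemma 2 applies to $\xi_t(c_t)$. Averaging (1) gives $\mathrm{Reg}=O(T\sqrt{(\log K)/N})$. $\square$

### 3.2. Algorithms for Adversarial Rewards and Stochastic Contexts

#### 3.2.1. Known Context Distribution

On directed graphs, the usual bound on $\sum_vx_t(v)/q_t(v)$ in terms of $\iota$ loses a logarithm of the number of vertices and of the horizon (Alon et al. 2015). The minimax regret depends on neither logarithm.

**Theorem 2 (Minimax Regret with Known Distribution).** *For every $\mathbf G$, $\mathcal D$ and $T$, some algorithm has regret at most $8\sqrt{\iota T}\log K$ against every sequence of adversarial rewards.*

The proof, in Appendix A.2, passes to a Bayesian problem. A posterior rarely gives the optimal arm of a context probability much below $1/K$. As a result, very few optimal pairs ever have an observation probability much below $1/(\iota K)$. Only $O(\log K)$ scales of $q_t$ then contribute.

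#### 3.2.2. HOLD.CL Algorithm for Unknown Context Distribution

Without $\mathcal D$, the learner cannot compute the importance weight $1/q_t(v)$. However, the wait until the next observation of $v$ is about $1/q_t(v)$ rounds. HOLD.CL therefore charges each pair its last observed loss in every round until a new observation arrives. Write $\ell_t=1-r_t$.

> **HOLD.CL Algorithm** (parameter $\eta>0$)
>
> - Set $z_0(v)=0$ for all $v\in V$.
> - For $t=1$ to $T$:
>   - Observe $c_t$ and play $I_t\sim p_t(c_t,\cdot)$, where $p_t(c,i)\propto\exp\big(-\eta\sum_{s<t}z_s(c,i)\big)$.
>   - For each observed $v$, set $z_t(v)=\ell_t(v)$.
>   - For every other $v$, set $z_t(v)=e^{-\eta}z_{t-1}(v)$.

**Theorem 3 (Regret of HOLD.CL).** *Let $\Gamma=\min\{\lambda,\ 2\iota\log(2+T/\iota)\}$ and $\eta=\frac12\sqrt{(\log K)/(\Gamma T)}$. With adversarial rewards and stochastic contexts from any unknown distribution, HOLD.CL has regret at most $5\sqrt{\Gamma T\log K}$.*

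The algorithm uses the graph only through the number $\Gamma$. Its charges lie in $[0,1]$, so the unknown probabilities $q_t$ change slowly on every sample path. They appear only in the analysis, as telescoping terms.

*Proof of Theorem 3.* We may assume $\Gamma\le T\log K$, since otherwise the bound exceeds $T$. Because $z_t\in[0,1]$, each ratio $p_{t+1}(v)/p_t(v)$ lies in $[e^{-\eta},e^\eta]$. Each $q_t(v)$ is a fixed nonnegative combination of the entries of $p_t$, so the same holds for $q_{t+1}(v)/q_t(v)$.

Fix a pair $v$ and suppress it from the notation. The update rule gives
$$\mathbb E_tz_t=q_t\ell_t+(1-q_t)e^{-\eta}z_{t-1}.\tag{2}$$

*The benchmark's loss.* Divide (2) by $q_t$ and use $e^{-\eta}/q_t\le1/q_{t-1}$, where $q_0:=q_1$. This gives
$$\ell_t\ge\mathbb E_t\frac{z_t}{q_t}-\frac{z_{t-1}}{q_{t-1}}+z_{t-1}-\eta.$$
The ratios telescope in expectation, so
$$\mathbb E\sum_tz_{t-1}\le\sum_t\ell_t+\eta T.\tag{3}$$

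*The learner's loss.* Since $(1-q_t)e^{-\eta}\ge1-q_t-\eta$, equation (2) also gives
$$(q_t+\eta)\ell_t\le\mathbb E_t[z_t-z_{t-1}]+(q_t+\eta)z_{t-1}+\eta.$$
Multiply this by $a_t=p_t/(q_t+\eta)$. We have $a_{t+1}\ge e^{-2\eta}a_t$, and hence
$$\sum_ta_t(z_t-z_{t-1})=a_Tz_T+\sum_{t<T}(a_t-a_{t+1})z_t\le a_T+2\eta\sum_ta_t.$$
Therefore
$$\mathbb E\sum_tp_t\ell_t\le\mathbb E\Big[\sum_tp_tz_{t-1}+a_T+3\eta\sum_ta_t\Big].\tag{4}$$

*Comparing the charges.* Fix $c$ and let $Z_t=\sum_i\exp(-\eta\sum_{s<t}z_s(c,i))$, with $Z_0=K$. By Jensen's inequality,
$$\frac{Z_{t-1}}{Z_t}=\sum_ip_t(c,i)e^{\eta z_{t-1}(c,i)}\ge\exp\Big(\eta\sum_ip_t(c,i)z_{t-1}(c,i)\Big).$$
Taking logarithms and summing over $t$ shows that, for every arm $j$,
$$\sum_t\sum_ip_t(c,i)z_{t-1}(c,i)\le\sum_tz_{t-1}(c,j)+\frac{\log K}\eta.\tag{5}$$

Sum (4) over the arms of $c$, apply (5) and then (3) with $j=\pi(c)$, and average over $c\sim\mathcal D$. Since $c_t$ is independent of $\mathcal F_{t-1}$, the result is
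$$\mathrm{Reg}\le\frac{\log K}\eta+\eta T+\mathbb E\Big[S_T+3\eta\sum_tS_t\Big],\qquad S_t=\sum_v\frac{x_t(v)}{q_t(v)+\eta}.$$
Lemma 1(a) gives $S_t\le\lambda$. Lemma 1(d) gives $S_t\le2\iota\log(1+1/(2\iota\eta))$, and $1/(2\iota\eta)\le T/\iota$ by our assumption on $\Gamma$. Thus $S_t\le\Gamma$. As $\Gamma\ge1$,
$$\mathrm{Reg}\le\frac{\log K}\eta+4\eta\Gamma T+\Gamma\le5\sqrt{\Gamma T\log K}.\qquad\square$$

## 4. Regret Lower Bounds

In this section all arms share one CL graph $G$. The learner knows both $G$ and the context distribution.

### 4.1. Regret Lower Bound with Stochastic Rewards

Ordinary bandits have minimax regret $\Theta(\sqrt{KT})$ (Audibert and Bubeck 2009). Complete cross-learning is strictly harder. If each arm is optimal in some context, the learner cannot concentrate its samples on the optimal arms.

**Theorem 4 (Lower Bound for Cliques).** *Let $G$ consist of $M$ disjoint cliques of $K$ contexts each, let contexts be uniform, and let $T\ge MK\log K$. Every algorithm has regret at least $\frac1{48}\sqrt{MKT\log K}$ on some instance with stochastic rewards. The same bound holds if either the contexts or the rewards are adversarial.*

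Here $\bar\iota=\bar\lambda=M$. The bound therefore matches both parts of Theorem 1, as well as Theorem 3 on undirected graphs. The proof is in Appendix A.3.

### 4.2. Regret Lower Bound with Adversarial Rewards

A *chain* is an ordered set of contexts in which $c\to c'$ exactly when $c\le c'$.

**Theorem 5 (Lower Bound for Chains).** *Let $G$ consist of $M$ disjoint chains of $\lceil\sqrt K\rceil^2$ contexts each, and let $T\ge MK^2$. There is a context distribution under which every algorithm has regret $\Omega(\sqrt{MKT}\log K)$ on some sequence of adversarial rewards.*

Again $\bar\iota=M$, so this matches Theorem 2. It also matches Theorem 3 when $T\le MK^{O(1)}$. Together with Theorem 1(i), it shows that adversarial rewards are harder than stochastic rewards on this graph, by a factor of order $\sqrt{\log K}$.

In the construction (Appendix A.4), a front moves along each chain. An arm's advantage or disadvantage is inversely proportional to the context's distance from the front. Exploring near the front is more informative but proportionally more expensive, so information has the same price at all distances. The benchmark collects a harmonic sum of advantages, which produces the extra logarithm.

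## 5. Discussion on Applications and Implementation

**Pricing with limited stock.** In the example of Section 1.1, scale revenues to $[0,1]$ and let the stock distribution be unknown. ELIM.CL has regret $O(\sqrt{KT\log K})$ for i.i.d. demand. HOLD.CL has regret $O(\sqrt{KT\log K\log T})$ for arbitrary demand. Neither bound depends on the number of stock levels.

**Sleeping bandits.** The CL graphs that Balseiro et al. use for sleeping bandits are each covered by two cliques. HOLD.CL therefore has regret $O(\sqrt{KT\log K})$ for adversarial rewards and an unknown distribution of awake sets. This removes the logarithmic dependence on $T$ from the bound of Schneider and Zimmert (2023).

**Implementation.** Between observations of a pair, the charges of HOLD.CL form a geometric sequence. It suffices to store the last observed loss, its time, and the total charge up to that time. A round then takes $O(K)$ arithmetic operations, plus $O(1)$ for each observed pair.

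## 6. Conclusion

With stochastic contexts, the independence number governs partial cross-learning, for both kinds of rewards and whether or not the context distribution is known. The first four rows of Table 1 are tight up to constants. It remains open whether regret $O(\sqrt{\bar\iota KT}\log K)$ is attainable at all horizons on directed graphs with an unknown distribution. It would also be useful to attain the bound of Theorem 2 with an efficient algorithm.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 1

(a) Choose $v$ in the support with minimal $q(v)$. Its in-neighbors contribute at most $\sum_{u\to v}x(u)/q(v)=1$ to the sum. Set their weights to zero, which can only increase the remaining terms, and repeat. No vertex chosen later has an edge to one chosen earlier, so there are at most $\lambda$ steps.

(b) Let $\tilde q$ be the analogue of $q$ after every edge is made two-way. Acyclic sets of the new graph are independent in $\mathbf G$, so (a) gives $\sum x/\tilde q\le\iota$. Also $\sum x\tilde q\le2\sum xq$. By Cauchy–Schwarz, $x(V)^2\le(\sum x\tilde q)(\sum x/\tilde q)\le2\iota\sum xq$.

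(c) Apply (b) to the restriction of $x$ to $S=\{q\le s\}$. This gives $x(S)^2/(2\iota)\le s\,x(S)$.

(d) By (c), when $v\sim x$ the variable $q(v)$ stochastically dominates a uniform variable on $[0,1/(2\iota)]$. $\square$

### A.2. Proof of Theorem 2

*Reduction to a Bayesian problem.* It suffices to treat binary rewards. The learner can replace each observed reward by an independent Bernoulli variable with that mean. This is equivalent to facing random binary tables, and preserves the expected regret against each fixed $\pi$.

Let the adversary choose both the binary tables $r=(r_t)_t$ and the policy $\pi$. This is a finite zero-sum game. By von Neumann's minimax theorem, it is enough to achieve the bound in expectation under each prior on $(r,\pi)$. We use Thompson sampling:
$$p_t(c,i)=\Pr[\pi(c)=i\mid\mathcal F_{t-1}].$$

Draw $c_0\sim\mathcal D$ independently of everything else. Set $v^\star=(c_0,\pi(c_0))$ and $\mathcal G_t=\sigma(\mathcal F_{t-1},v^\star)$. Given $\mathcal F_{t-1}$, both $v^\star$ and $v_t$ have law $x_t$, and $v_t$ is independent of $(r,\pi,c_0)$. With $\mu_t(v)=\mathbb E_tr_t(v)$, define
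$$\Delta_t=\mathbb E[r_t(v^\star)\mid\mathcal G_t]-\mu_t(v^\star),\qquad Q_t=q_t(v^\star),\qquad h_t=-\log p_t(v^\star).$$
The Bayesian regret is then $\mathbb E\sum_t\Delta_t$.

Suppose $v^\star=(c,i)$. By Bayes' rule, $\mathbb E[h_t-h_{t+1}\mid\mathcal G_t]$ is a KL divergence. It compares the law of the round-$t$ observation given $\mathcal F_{t-1}$ and $\pi(c)=i$ with its law given $\mathcal F_{t-1}$ alone. The pair $v_t$ has the same distribution under both. With probability $Q_t$ it reveals the bit $r_t(c,i)$, whose two means differ by $\Delta_t$. Pinsker's inequality gives
$$\mathbb E[h_t-h_{t+1}\mid\mathcal G_t]\ge2Q_t\Delta_t^2.\tag{6}$$

*Two bounds that are uniform in time.* Minima and maxima below are over $t\le T$. Stopping at the first time $p_t(c,i)\le a$ shows that $\Pr[\pi(c)=i,\ \min_tp_t(c,i)\le a]\le a$. Hence
$$\Pr[\min_tp_t(v^\star)\le a]\le Ka.\tag{7}$$
In particular, $h^\star=\max_th_t$ satisfies $\Pr[h^\star\ge\log K+u]\le e^{-u}$, and so $\|h^\star\|_2\le\log K+\sqrt2$.

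Next, condition on everything except $c_0$. Let $y$ give weight $\mathcal D(c)$ to each pair $(c,\pi(c))$ with $\min_tp_t(c,\pi(c))>a$, and weight zero to all other pairs. Then $x_t\ge ay$ for all $t$. So $\min_tq_t(v)\le s$ implies $\sum_{u\to v}y(u)\le s/a$. By Lemma 1(c), such pairs have total $y$-weight at most $2\iota s/a$. Combining this with (7) and taking $a=\sqrt{2\iota s/K}$ gives
$$\Pr[\min_tQ_t\le s]\le Ka+\frac{2\iota s}a=\sqrt{s/s_0},\qquad s_0=\frac1{8\iota K}.\tag{8}$$

*Bounding the regret.* Let $\phi(s)=\max\{1,(s_0/s)^{1/8}\}$ and $\Phi_t=\max_{j\le t}\phi(Q_j)$. By (8), $\Pr[\Phi_T>u]\le u^{-4}$ for $u\ge1$, so $\mathbb E\Phi_T^2\le2$. The sequence $\Phi_t$ is nondecreasing and $\mathcal G_t$-measurable, and $h_t\ge0$. By (6), summation by parts and Cauchy–Schwarz,
$$2\,\mathbb E\sum_t\phi(Q_t)Q_t\Delta_t^2\le\mathbb E\sum_t\Phi_t(h_t-h_{t+1})\le\mathbb E[\Phi_Th^\star]\le\sqrt2\,(\log K+\sqrt2).$$
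By Lemma 1(d),
$$\mathbb E\frac1{Q_t\phi(Q_t)}\le2\iota\int_0^{1/(2\iota)}\frac{ds}{s\phi(s)}=2\iota\,(8+\log4K).$$
One more application of Cauchy–Schwarz yields, for all $K\ge2$,
$$\Big(\mathbb E\sum_t\Delta_t\Big)^2\le\sqrt2\,\iota T\,(8+\log4K)(\log K+\sqrt2)\le64\,\iota T\log^2K.\qquad\square$$

### A.3. Proof of Theorem 4

Here $C=MK$. Let $\pi$ restrict to an independent, uniformly random bijection from each clique to $[K]$. Given $\pi$, rewards are independent Bernoulli variables with means
$$\mu(c,i)=\tfrac12+\varepsilon\,\mathbb I(i=\pi(c)),\qquad\varepsilon=\tfrac18\sqrt{(C\log K)/T}\le\tfrac18.$$
By conditioning on its random seed, we may assume that the learner is deterministic. Let $X_t$ be the number of contexts $c$ in which it would play $\pi(c)$ in round $t$. Its regret in that round is $\varepsilon(1-\mathbb EX_t/C)$.

Let $P$ be the joint law of $\pi$ and the history. Let $P_0$ be this law when all rewards are fair coins. Each round reveals exactly one biased coin, so $\mathrm{KL}(P\|P_0)\le4T\varepsilon^2$.

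Under $P_0$ the history is independent of $\pi$. The number $X$ of agreements between a fixed map and a random bijection satisfies $\mathbb E\binom Xj\le1/j!$ for every $j$. Hence $\mathbb Ee^{\beta X}\le\exp(e^\beta-1)$ for $\beta>0$. The Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^f$ now gives
$$\beta\,\mathbb EX_t\le4T\varepsilon^2+M(e^\beta-1)\le4T\varepsilon^2+M\beta e^\beta.$$
With $\beta=\frac12\log K$, this gives $\mathbb EX_t/C\le\frac18+K^{-1/2}\le\frac56$. The average regret is thus at least $\varepsilon T/6$, and some $\pi$ attains this value. Fixing in addition a suitable realization of the contexts, or of the rewards, proves the last claim. $\square$

### A.4. Proof of Theorem 5

For $K$ below any absolute constant, the claim follows from Theorem 4: put all probability on $K$ contexts of each chain, and note that a chain reveals no more than a clique. So assume that $K$ is large, and let contexts be uniform.

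*The instance.* Let $H_b$ denote the $b$th harmonic number, and set
$$n=\lceil\sqrt K\rceil,\quad C=Mn^2,\quad L=\lfloor T/n\rfloor,\quad\varepsilon=\frac1{80}\sqrt{\frac{Cn}L},\quad g=\frac{L\varepsilon H_n}C,\quad\gamma=\frac{\log n}{44}.$$
Since $T\ge MK^2$ and $K$ is large, we have $\varepsilon\le1/4$ and $\varepsilon\le g$.

Split each chain into $n$ consecutive blocks of $n$ contexts, and let $b(c)\in[n]$ be the block of $c$. Split the first $nL$ rounds into $n$ epochs of length $L$. In any remaining rounds all rewards equal $1/2$, and we ignore those rounds. For $t$ in epoch $s$, put
$$\delta_t(b)=\frac{\varepsilon}{\max\{1,\ b-s+1\}}.$$

Arm $K$ is *safe*: its mean is always $1/2$. Each other arm has one *special* context in each chain, chosen uniformly and independently. Given these choices, rewards are independent Bernoulli variables. For $i<K$ and $t$ in epoch $s$, the mean of $r_t(c,i)$ is
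$$\begin{cases}\frac12-\delta_t(b(c))&\text{if $c$ is not special for $i$},\\[2pt]\frac12+\delta_t(b(c))&\text{if $c$ is special for $i$ and } s\le b(c),\\[2pt]\frac12&\text{if $c$ is special for $i$ and } s>b(c).\end{cases}$$
All rewards can be drawn before play. It therefore suffices to bound the expected regret of a deterministic learner. Call reward in excess of $1/2$ *surplus*.

*The benchmark's surplus.* Let $\pi(c)$ be an arm for which $c$ is special if there is one, and the safe arm otherwise. The first case has probability $1-(1-n^{-2})^{K-1}\ge(K-1)/(2n^2)$. In that case $c$ contributes expected surplus $L\varepsilon H_{b(c)}/C$. Since $\frac1n\sum_bH_b\ge H_n-1\ge H_n/2$, the expected surplus of $\pi$ is at least
$$M(K-1)\,g/4.\tag{9}$$

We show that the learner's expected surplus from any one arm $i<K$ on any one chain is at most $g/8$. Fix the arm and the chain, and condition on all other special contexts. A *probe* is a round in which $i$ is played on this chain. We let a probe in block $b$ reveal the rewards of $i$ in all blocks $b'\ge b$ of the chain, which only helps the learner.

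Let $P_c$ be the law of the interaction when $c$ is the special context. Let $P_0$ be the law when $i$ has no special context on this chain.

*Cost and information.* Define
$$Y_t=\sum_{\text{probes }u\le t}\delta_u(b(c_u)),\qquad J_t(b)=\sum_{\substack{\text{probes }u\le\min\{t,\,bL\}\\ b(c_u)\le b}}\delta_u(b)^2.$$
A probe that adds $\varepsilon/d$ to $Y_t$ adds at most $\varepsilon^2\sum_{j\ge d}j^{-2}\le2\varepsilon^2/d$ to $\sum_bJ_t(b)$. Thus $\sum_bJ_t(b)\le2\varepsilon Y_t$ on every sample path.

Let $\sigma_b$ be the first $t$ at which $Y_t\ge g$, or $J_t(b)\ge\gamma$, or $t=bL$. Let $B_b$ be the event that $J_{\sigma_b}(b)\ge\gamma$. With $\sigma=\max_b\sigma_b$, we have
$$Y_\sigma\le g+\varepsilon\le2g,\qquad\sum_b\mathbb I(B_b)\le\frac{4\varepsilon g}\gamma.\tag{10}$$

*Change of measure.* For $c$ in block $b$, let $\Lambda_c$ be the likelihood ratio of $P_c$ to $P_0$ for the history up to $\sigma_b$. It has one factor for each observation of $(c,i)$. Under $P_0$, the factor from round $u$ has conditional mean $1$. Writing $\delta=\delta_u(b)\le1/4$, its conditional second moment is
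$$1+\frac{4\delta^2}{1/4-\delta^2}\le e^{22\delta^2}.$$
So the squared likelihood ratio, multiplied by $e^{-22J_t(b)}$, is a supermartingale. Since $J_{\sigma_b}(b)\le\gamma+1/16$, we get $\mathbb E_0\Lambda_c^2\le4\sqrt n$.

For distinct $c,c'$ in one block, the factors are conditionally independent, so $\mathbb E_0\Lambda_c\Lambda_{c'}=1$. The block average $\bar\Lambda_b$ therefore has mean $1$ and variance at most $4/\sqrt n$. By (10),
$$\frac1{n^2}\sum_cP_c(B_{b(c)})=\frac1n\sum_b\mathbb E_0\big[\bar\Lambda_b\,\mathbb I(B_b)\big]\le\frac{4\varepsilon g}{\gamma n}+2n^{-1/4}\le\frac1{16}+2n^{-1/4}.\tag{11}$$
The last step uses $4\varepsilon g/(\gamma n)=176H_n/(6400\log n)$ and $H_n\le2\log n$.

*The learner's surplus.* For $c$ in block $b$, let $Z_c$ be the sum of $\delta_u(b)$ over probes $u\le\sigma_b$ with $c_u=c$. Under $P_c$, the mean surpluses of the probes up to $\sigma_b$ add up to $2Z_c-Y_{\sigma_b}$.

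After $\sigma_b$, only probes at $c$ in the first $b$ epochs have positive mean surplus. Their conditional expected total is at most $g\,\mathbb I(\sigma_b<bL)$. If $\sigma_b<bL$, then either $Y_{\sigma_b}\ge g$ or $B_b$ occurs. The learner's expected surplus under $P_c$ is therefore at most
$$2\,\mathbb E_cZ_c+g\,P_c(B_b).\tag{12}$$
Moreover, $\sum_cZ_c\le Y_\sigma\le2g$, and so
$$\frac1{n^2}\sum_c\mathbb E_cZ_c=\frac1{n^2}\mathbb E_0\sum_c\Lambda_cZ_c\le\frac{2g}{n^2}\mathbb E_0\max_c\Lambda_c\le\frac{2g}{n^2}\Big(\sum_c\mathbb E_0\Lambda_c^2\Big)^{1/2}\le4gn^{-3/4}.\tag{13}$$
By (11) and (13), the average of (12) over $c$ is at most $g\,(\frac1{16}+2n^{-1/4}+8n^{-3/4})$. This is at most $g/8$ for large $n$.

Summing over arms and chains and subtracting from (9), the regret is at least
$$\frac{M(K-1)g}8=\frac{M(K-1)H_n}{640}\sqrt{\frac{nL}C}=\Omega\big(\sqrt{MKT}\,\log K\big),$$
because $nL\ge T/2$, $C\le2MK$ and $H_n\ge\frac12\log K$. $\square$
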